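# IDENTIFICATION BY STRUCTURED CENSORING FOR MIXTURES WITH DEGENERATE OR UNKNOWN CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** A mixture of $M$ components is observed under right censoring that depends on the component. The lifetime distributions, which are only assumed to have bounded hazard rates, are estimated on a finite interval. Let the censoring hazards be positive Lipschitz functions following an additive model with $q$ unknown functions, and let the known concentrations have rank $r$. The lifetime distributions are shown to be unidentifiable if $2r<M+q$. They are identified for almost all concentrations if $2r>M+q$ and the censoring hazards do not meet. Under a regularity condition that allows the Gram matrix $\Gamma_n$ of the concentrations to be singular, the minimax risk is found up to constants, at a point and in the uniform norm. At a point, the quadratic risk for the $k$th component has order $n^{-1}[(\Gamma_n+n^{-2/3}I)^{-1/2}]_{kk}$. A $\sqrt n$-consistent estimator is also constructed for unknown concentrations, given an instrument of full rank, proportional and distinct censoring hazards, and linearly independent at-risk functions.

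## 1. Introduction

In medical and actuarial studies the population to which a subject belongs is often not recorded, and only its probabilities, called concentrations, are available. Maĭboroda and Khizanov [1] extended the Kaplan–Meier estimator [2] to such data, letting both the lifetime and the censoring distribution depend on the component. They proved uniform consistency on finite intervals, and asymptotic normality was established in [3]. Other estimators for censored mixtures are given in [4, 5]. For complete data, efficiency is studied in [6] and ill-conditioned concentrations in [7].

This theory has two requirements: the concentrations must be known, and their Gram matrix $\Gamma_n$ must be nonsingular. Neither can be dropped for complete data [1, 8]. One expects censoring only to make matters worse, and the singular case is excluded in [1] on this ground. That conclusion is correct if nothing is known about the censoring. However, censoring that depends on the component also carries information about the component. We show that a structural assumption on the censoring can replace either requirement, while the lifetime distributions remain nonparametric.

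The simplest case has two components with *constant* concentrations $\pi$ and $1-\pi$. Let the censoring survival functions $\overline G_1,\overline G_2$ be known, with hazards $\gamma_1\ne\gamma_2$. The probability of being at risk is $p=\pi\overline F_1\overline G_1+(1-\pi)\overline F_2\overline G_2$. The censored observations have subdensity $c=\pi\gamma_1\overline F_1\overline G_1+(1-\pi)\gamma_2\overline F_2\overline G_2$. Hence

$$\overline F_1=\frac{c-\gamma_2p}{\pi(\gamma_1-\gamma_2)\overline G_1},$$

although complete data would not determine $F_1$.

We develop this observation for Aalen's additive model [9], which has been used for censoring in [10]. It ranges from known censoring distributions to the unrestricted ones of [1]. For bounded lifetime hazards and Lipschitz censoring hazards, Theorem 2.1 gives a regularity condition for identification and finds the rank of concentrations that it requires. Theorem 2.2, the main result, gives the minimax risk for every array of concentrations under a uniform version of this condition. The matrix $\Gamma_n^{-1}$ of the usual theory is replaced by its regularized *square root*. Thus censored data can yield a faster rate than complete data even if $\det\Gamma_n\neq0$. Theorem 2.3 treats unknown concentrations when the censoring hazards are proportional and two rank conditions hold.

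Earlier work obtains identification from other sources. These include tail restrictions [11], covariates acting on competing risks [12], a parametric copula with known margins [13], and the linear independence of exponential functions [14]. The cube-root rate is familiar from current status data [15], where the density of the observations also involves the values of a distribution function. Our estimator combines noisy levels with noisy increments, which is the idea of the complementary filter [16]. The recovery of latent classes from eigenvectors goes back to Anderson [17]; see also [18].

The model, estimators and theorems are presented in Section 2. Section 3 collects auxiliary results, and Sections 4–6 contain the proofs. Two examples are worked out in Section 7.

## 2. Setting of the problem

There are $n\ge3$ independent subjects and $M\ge 2$ components. Subject $j$ belongs to component $m$ with probability $w_j^m$. Given that it does, its lifetime $\xi_j$ and its censor $c_j$ are independent, with distribution functions $F_m$ and $G_m$. We observe $\xi_j^*=\min(\xi_j,c_j)$ and $\delta_j=\mathbb 1\{\xi_j\le c_j\}$. The nonrandom probability vectors $w_j=(w_j^1,\dots,w_j^M)^\top$ may depend on $n$. They are known, except in Theorem 2.3. Put

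$$\Gamma=\Gamma_n=\frac1n\sum_{j=1}^n w_jw_j^\top,\qquad r=\operatorname{rank}\Gamma,\qquad K=\ker\Gamma=\{v: w_j^\top v=0\text{ for all }j\}.$$

Fix $T<\infty$. Throughout the paper we assume that, for $t\in[0,T]$,

$$\overline F_m(t)=1-F_m(t)=e^{-\int_0^t\lambda_m},\qquad \overline G_m(t)=1-G_m(t)=e^{-\int_0^t\gamma_m},$$

with bounded nonnegative hazards $\lambda_m,\gamma_m$. Nothing is assumed beyond $T$. The at-risk functions are $Y_m=\overline F_m\overline G_m$.

Symbols without the index $m$ denote vectors, and $\mathbf 1$ is the vector of ones. The product $x\circ y$, quotients and logarithms of vectors are taken coordinatewise. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_\infty$ for the uniform norm on $[0,T]$, and a dot for the time derivative.

On $[0,T]$ we have $\mathsf P(\xi_j^*>t)=w_j^\top Y(t)$. The subdensities of $\xi_j^*$ on $\{\delta_j=0\}$ and on $\{\delta_j=1\}$ are, respectively,

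$$w_j^\top(\gamma\circ Y)\qquad\text{and}\qquad w_j^\top(\lambda\circ Y)=-w_j^\top(\dot Y+\gamma\circ Y).\tag{1}$$

**The censoring model.** Let $\gamma^0$ be a known Lipschitz vector function and $L\subset\mathbb R^M$ a known subspace of dimension $q$. Denote by $\mathcal M$ the set of all $P=(F_m,G_m)_{m\le M}$ such that $\gamma$ is Lipschitz and

$$\gamma(t)=\gamma^0(t)+\theta(t),\qquad \theta(t)\in L,\quad t\in[0,T].$$

The function $\theta$ is unknown. If $q=M$, there is no relation between the censoring distributions. If $q=0$, they are known, as happens when censoring is death from other causes described by life tables. Intermediate values arise when the components are the cells of a factorial classification acting additively on the censoring hazard, or when several components share an unknown censoring distribution.

For $y,g,v\in\mathbb R^M$ and $\eta\in L$ put

$$\Psi(y,g)=\bigl(\Gamma y,\ \Gamma(g\circ y)\bigr),\qquad J(y,g)(v,\eta)=\bigl(\Gamma v,\ \Gamma(g\circ v+y\circ\eta)\bigr).$$

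Let $\kappa_P(t)$ be the minimum of $|J(Y(t),\gamma(t))(v,\eta)|$ over the unit sphere of $\mathbb R^M\times L$. We call $P$ *regular at* $t$ if $\kappa_P(t)>0$, that is, if

$$v\in K,\quad\eta\in L,\quad\gamma(t)\circ v+Y(t)\circ\eta\in K\quad\Longrightarrow\quad v=\eta=0.\tag{2}$$

If $q=M$, or if all $\gamma_m(t)$ are equal, then (2) is the usual condition $\det\Gamma\ne0$.

**Theorem 2.1.** *Let $P\in\mathcal M$.*

*(i) If $P$ is regular at every point of $[0,T]$, then every element of $\mathcal M$ that generates the same distribution of the sample has the same $F$ and $G$ on $[0,T]$.*

*(ii) Suppose that on some open subinterval $P$ is nowhere regular and all its hazards are bounded away from zero. Then there are $P^+,P^-\in\mathcal M$, with hazards arbitrarily close to those of $P$, that generate the same distribution of the sample but have different $F$ on $[0,T]$. If $2r<M+q$, then no $P$ is regular at any point.*

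*(iii) Let $r\le M$ and $2r\ge M+q$, and let $\gamma_1(t),\dots,\gamma_M(t)$ be distinct for every $t\in[0,T]$. For Lebesgue almost every $r$-tuple of probability vectors there is $t_0>0$ such that $P$ is regular on $[0,t_0]$ whenever the $w_j$ span the same subspace as this tuple. If $2r>M+q$, one can take $t_0=T$. The exceptional set may depend on $P$.*

The critical rank is therefore $(M+q)/2$ rather than $M$.

**The estimator.** Let $N$ be the least power of two with $N\ge n^{1/3}$. Divide $[0,T]$ into *cells* $I_1,\dots,I_N$ of length $b=T/N$. Write $\langle f\rangle_I$ for the average of $f$ over an interval $I$, and $\langle f\rangle_i$ for its average over $I_i$. Put

$$\hat p(t)=\frac1n\sum_j w_j\mathbb 1\{\xi_j^*>t\},\qquad \hat c_i=\frac1{nb}\sum_jw_j\mathbb 1\{\xi_j^*\in I_i,\ \delta_j=0\},\qquad z_i=(\langle\hat p\rangle_i,\hat c_i).$$

The first stage runs forward in time and makes one Gauss–Newton step in each cell. Let $y_0=\mathbf 1$, and let $\theta_0\in L$ minimize $|\hat c_1-\Gamma(\langle\gamma^0\rangle_1+\theta_0)|$. With $g_i=\langle\gamma^0\rangle_i+\theta_{i-1}$, define

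$$(y_i,\theta_i)=(y_{i-1},\theta_{i-1})+J(y_{i-1},g_i)^+\bigl(z_i-\Psi(y_{i-1},g_i)\bigr),\tag{3}$$

where $J^+$ is the Moore–Penrose inverse. Set $\tilde y=y_i$ and $\tilde\theta=\theta_i$ on $I_i$.

The second stage smooths $\tilde y$ separately along each eigenvector of $\Gamma$. It has one version for pointwise estimation and one for uniform estimation:

$$\text{(P)}\quad h_0=n^{-1/3},\quad \ell(h)=1;\qquad\qquad\text{(U)}\quad h_0=(\ln n/n)^{1/3},\quad \ell(h)=\ln(e/h).$$

Let $u_1,\dots,u_M$ be orthonormal eigenvectors of $\Gamma$ with eigenvalues $\mu_l\in[0,1]$, and put $h_l=\max(\sqrt{\mu_l},h_0)$. For each $l$ divide $[0,T]$ into $N_l$ equal *blocks*, where $N_l$ is the largest power of two not exceeding $1/h_l$. Every block is a union of cells. For $t$ in a block $I$ put

$$V_l(t)=u_l^\top\langle\tilde y\rangle_I+\begin{cases}\mu_l^{-1}u_l^\top\bigl(\hat p(t)-\langle\hat p\rangle_I\bigr),&\mu_l>h_0^2,\\ 0,&\mu_l\le h_0^2.\end{cases}\tag{4}$$

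The second term uses weights of the kind employed in [1], but only for increments within a block. Finally, put $\hat Y=\sum_lV_lu_l$, and let $\hat F_k(t)$ be the point of $[0,1]$ nearest to

$$1-\hat Y_k(t)\exp\int_0^t(\gamma_k^0+\tilde\theta_k)\,ds.$$

Fix $B,\kappa>0$, where $B$ bounds the absolute values and Lipschitz constants of the $\gamma^0_m$. Let $\mathcal P$ consist of all $P\in\mathcal M$ such that, on $[0,T]$, all hazards are at most $B$, each $\gamma_m$ is $B$-Lipschitz, and $\kappa_P\ge\kappa$. The estimator uses neither $B$ nor $\kappa$. Define

$$R_k=\frac1n\sum_{l=1}^M u_{lk}^2\,\frac{\ell(h_l)}{h_l},$$

where $u_{lk}$ is the $k$th coordinate of $u_l$. Denote its two versions by $R_k^{\rm P}$ and $R_k^{\rm U}$. Up to a factor of at most $\sqrt2$, the first equals

$$\frac1n\bigl[(\Gamma_n+n^{-2/3}I)^{-1/2}\bigr]_{kk}.$$

**Theorem 2.2.** *There is $C=C(M,T,B,\kappa)$ such that, for all $n\ge3$, all concentrations and all $k$, the versions (P) and (U) of the estimator satisfy, respectively,*

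$$\sup_{P\in\mathcal P}\sup_{t\le T}\mathsf E\bigl(\hat F_k(t)-F_k(t)\bigr)^2\le CR_k^{\rm P},\qquad\sup_{P\in\mathcal P}\mathsf E\|\hat F_k-F_k\|_\infty^2\le CR_k^{\rm U}.$$

*Suppose that $\mathcal P$ contains an element $P_0$ with $\kappa_{P_0}\ge2\kappa$ and $\beta\le\lambda_m\le B-\beta$ on $[0,T]$ for all $m$, where $\beta>0$. Then every estimator $\check F_k$ satisfies*

$$\sup_{P\in\mathcal P}\mathsf E\bigl(\check F_k(t)-F_k(t)\bigr)^2\ge cR_k^{\rm P}\quad(0<t<T),\qquad\sup_{P\in\mathcal P}\mathsf E\|\check F_k-F_k\|^2_\infty\ge cR_k^{\rm U}.$$

*Here $c>0$ depends only on $M,T,B,\kappa,\beta$ and, in the first inequality, on $t$.*

**Corollary 2.1.** *Let $K$ be independent of $n$, let the nonzero eigenvalues of $\Gamma_n$ be bounded away from zero, and let $P\in\mathcal M$ be regular on $[0,T]$. Then version (U) satisfies $\mathsf E\|\hat F_k-F_k\|_\infty^2=O((\ln n/n)^{2/3})$ for every $k$.*

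Indeed, $|\Gamma_nx|\ge c\operatorname{dist}(x,K)$. By (2) and compactness, $P\in\mathcal P$ for some $B,\kappa$ independent of $n$. Moreover, $R_k^{\rm U}\le\ell(h_0)/(nh_0)$.

**Unknown concentrations.** Now suppose that the $w_j$ are unknown, but nonrandom vectors $d_j\in\mathbb R^M$ are given. These instruments may be indicators of $M$ samples, or misspecified values of the concentrations. No model relates $w_j$ to $d_j$. Put

$$\hat S(t)=\frac1{n^2}\sum_{i,j}d_id_j^\top\,\mathbb 1\{\xi_i^*>\xi_j^*,\ \xi_j^*\le t,\ \delta_j=0\}.$$

Let $\hat A$ minimize the quadratic form $\int_0^T|A\hat S(t)-(A\hat S(t))^\top|^2dt$ over the $M\times M$ matrices with $|A|=1$ and $\operatorname{tr}A\ge0$. Let $\hat f_k$ be the left eigenvector of $\hat A$ for its $k$th smallest eigenvalue, scaled so that the weights $\hat a_j^k=\hat f_k^\top d_j$ have average one. Insert these weights in the modified Kaplan–Meier estimator:

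$$\tilde F_k(t)=1-\prod_{j:\,\xi_j^*\le t}\Bigl(1-\frac{\hat a_j^k\delta_j}{\sum_{i:\,\xi_i^*\ge\xi_j^*}\hat a_i^k}\Bigr),\qquad t\le T.$$

If some step is undefined, put $\tilde F_k=0$.

**Theorem 2.3.** *Let $F_m,G_m$ be independent of $n$, with bounded hazards on $[0,T]$. Assume that:*

*(a) $\gamma_m(t)=\alpha_m\gamma_*(t)$ on $[0,T]$, with an unknown function $\gamma_*>0$ and unknown numbers $0<\alpha_1<\dots<\alpha_M$;*

*(b) $Y_1,\dots,Y_M$ are linearly independent on $[0,T]$;*

*(c) the unknown matrix $Q_n=n^{-1}\sum_jd_jw_j^\top$ is invertible, and $|Q_n^{-1}|$ and $\max_j|d_j|$ are bounded in $n$.*

*Then $\|\tilde F_k-F_k\|_\infty=O_{\mathsf P}(n^{-1/2})$ for every $k$.*

The ordering in (a) fixes the labels of the components. The same weights, with $1-\delta_j$ in place of $\delta_j$ in the product, estimate $G_k$ at the same rate. Exchanging lifetimes and censors therefore covers proportional lifetime hazards with arbitrary bounded censoring hazards.

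## 3. Auxiliary results

Since $\Psi$ is quadratic,

$$\Psi(y+v,g+\eta)-\Psi(y,g)=J(y+v,g)(v,\eta)=J(y,g)(v,\eta)+\bigl(0,\Gamma(\eta\circ v)\bigr).\tag{5}$$

By (1), two elements of $\mathcal M$ give every observation the same distribution on $\{\xi_j^*\le T\}$ if and only if they have the same function $\Psi(Y(t),\gamma(t))$.

We shall perturb $P\in\mathcal M$ as follows. Let $v$ and $\eta$ be Lipschitz functions with values in $\mathbb R^M$ and $L$ that vanish at $0$ and $T$, with $Y+v>0$. Let $P[v,\eta]$ have the censoring and lifetime hazards

$$\gamma+\eta\qquad\text{and}\qquad\lambda-\eta-\frac d{dt}\ln\Bigl(\mathbf 1+\frac vY\Bigr),\tag{6}$$

provided that these are nonnegative. Its lifetimes and censors, conditioned to exceed $T$, have the same distributions as under $P$. Then $P[v,\eta]\in\mathcal M$ and its at-risk vector is $Y+v$. Since $v(T)=0$, the distribution of each observation on $\{\xi_j^*>T\}$ is unchanged.

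**Lemma 3.1.** *Let $\varphi_j=\varphi_j(\xi_j^*,\delta_j)$ satisfy $|\varphi_j|\le a$ and $\sum_j\mathsf E\varphi_j^2\le\sigma^2$. Put*

$$Z=\sup_{t\le\infty}\Bigl|\sum_j\bigl(\varphi_j\mathbb 1\{\xi_j^*\le t\}-\mathsf E\varphi_j\mathbb 1\{\xi_j^*\le t\}\bigr)\Bigr|.$$

*Then $\mathsf Ee^{sZ}\le4\exp(2s^2\sigma^2\cosh(2sa))$ for $s>0$. If $Z_1,\dots,Z_m$ are variables of this form with the same $a$ and $\sigma$, and if $\ell\ge1$, $m\le e^\ell$ and $a\sqrt\ell\le A\sigma$, then*

$$\mathsf E\max_iZ_i^2\le C(A)\,\ell\sigma^2.$$

*Proof.* Let $\epsilon_j$ be independent random signs. Symmetrization [19, Section 2.3] bounds $\mathsf Ee^{sZ}$ by $\mathsf E\exp(2s\sup_t|\sum_j\epsilon_j\varphi_j\mathbb 1\{\xi_j^*\le t\}|)$. Condition on the data and order the terms by $\xi_j^*$. Lévy's maximal inequality gives

$$\mathsf Ee^{sZ}\le2\,\mathsf Ee^{2s|\sum_j\epsilon_j\varphi_j|}\le4\prod_j\mathsf E\cosh(2s\varphi_j).$$

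The first claim follows from $\cosh x\le1+\frac12x^2\cosh x$. Taking $s=\sqrt\ell/\sigma$, we get

$$\mathsf P\bigl(\max_iZ_i>x\sigma\sqrt\ell\bigr)\le4\exp\bigl(\ell(1+2\cosh 2A-x)\bigr).$$

Integration in $x$ proves the second claim. ∎

**Lemma 3.2.** *Let $\mathcal V$ be a set of $M\times s$ matrices of rank $s$, of Hausdorff dimension less than $rs$. Then almost every $r\times M$ matrix $W$ satisfies $WV\ne0$ for all $V\in\mathcal V$.*

*Proof.* By countable decomposition, we may assume that $|W|\le a$ and that the least singular values of all $V\in\mathcal V$ are at least $1/a$. Cover $\mathcal V$ by balls with centres $V_i\in\mathcal V$ and radii $\rho_i$, with $\sum_i\rho_i^{rs}$ arbitrarily small. If $WV=0$ for some $V$ in the $i$th ball, then $|WV_i|\le a\rho_i$. The set of such $W$ has measure at most $C\rho_i^{rs}$. Summing over $i$ completes the proof. ∎

The next lemma follows from Theorems 2.2 and 2.5 of [20].

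**Lemma 3.3.** *Let $\mathsf P_0,\dots,\mathsf P_m$, $m\ge1$, be distributions of the sample. Suppose that the corresponding values of a parameter are at mutual distances at least $s$, and that the Kullback–Leibler divergences satisfy $\mathrm{KL}(\mathsf P_i,\mathsf P_0)\le\frac1{10}\ln\max(m,2)$. Then every estimator has mean squared error at least $cs^2$ under some $\mathsf P_i$, where $c>0$ is an absolute constant.*

## 4. Proof of Theorem 2.1

(i) Let $Y',\gamma'$ correspond to another element with the same distribution of the sample. By (5),

$$J(Y'(t),\gamma(t))\bigl(Y'(t)-Y(t),\ \gamma'(t)-\gamma(t)\bigr)=0,\qquad t\in[0,T].$$

If $Y'(t)=Y(t)$, the operator on the left is injective at $t$, and hence in a neighbourhood of $t$. In that neighbourhood $Y'=Y$ and $\gamma'=\gamma$. The set $\{t:Y'(t)=Y(t)\}$ is thus open and closed in $[0,T]$, and it contains $0$. So $Y'=Y$ and $\gamma'=\gamma$ on $[0,T]$. These functions determine $G$ and $F$.

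(ii) Choose a point of the subinterval at which the rank of $J(Y(t),\gamma(t))$ is maximal. The rank is constant near this point. By Cramer's rule, on some open interval $I$ the kernel contains a nowhere vanishing Lipschitz function $(v_0(t),\eta_0(t))$.

For a real Lipschitz function $a$ with compact support in $I$, put $P^\pm=P[\pm\varepsilon av_0,\pm\varepsilon a\eta_0]$. The hazards (6) are nonnegative for small $\varepsilon$, and they tend uniformly to those of $P$. By (5), both signs give the same function $\Psi$. Hence they give the same distribution of the sample. On the other hand,

$$\ln\overline F^{\,+}(t)-\ln\overline F^{\,-}(t)=2\varepsilon\Bigl(\frac{a(t)v_0(t)}{Y(t)}+\int_0^ta\eta_0\,ds\Bigr)+o(\varepsilon).$$

Suppose that the expression in parentheses vanishes for all $a$ and $t$. Taking for $a$ a tent of height one at $t\in I$ and letting its width tend to zero gives $v_0(t)=0$. Then $\eta_0=0$ on $I$ as well, a contradiction. So $F^+\ne F^-$ for a suitable $a$ and all small $\varepsilon>0$.

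The last claim holds because $J$ maps a space of dimension $M+q$ into one of dimension $2r$.

(iii) The case $r=M$ is trivial, so let $r<M$. If $2r=M+q$, consider only $t=0$ and put $\iota=0$. Otherwise let $t$ range over $[0,T]$ and put $\iota=1$. In both cases

$$M+q-1+\iota<2r,\qquad q+\iota<r.\tag{7}$$

Let $W$ be an $r\times M$ matrix with kernel $K$. If (2) fails, then $W$ annihilates both $v$ and $v'=\gamma(t)\circ v+Y(t)\circ\eta$ for some $(v,\eta)\ne0$.

Suppose first that $v$ and $v'$ are linearly independent. Normalize $(v,\eta)$ to unit length. The matrices $(v,v')$ are Lipschitz functions of $(t,v,\eta)$, so they form a set of dimension at most $M+q-1+\iota$.

Otherwise, either $v=0$, or $v\neq0$ and $(x-\gamma_m(t))v_m=Y_m(t)\eta_m$ for some real $x$ and all $m$. There are three cases.

- If $v=0$, then $W$ annihilates a vector $Y(t)\circ\eta$ with $|\eta|=1$.
- If $x$ differs from all $\gamma_m(t)$, then $\eta\ne0$. After normalizing $|\eta|=1$, the vector $v$ is a locally Lipschitz function of $(t,x,\eta)$.
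- If $x=\gamma_m(t)$, then $v_l=Y_l\eta_l/(\gamma_m-\gamma_l)$ for $l\ne m$. After normalization, $v$ is a Lipschitz function of $t$ and of a point $(v_m,\eta)$ of the unit sphere of $\mathbb R\times L$.

In each case $W$ annihilates a nonzero vector from a set of dimension at most $q+\iota$.

None of these sets depends on $W$. By (7) and Lemma 3.2, applied with $s=2$ and $s=1$, the exceptional matrices form a null set. This set is invariant under positive scaling of the rows. By Fubini's theorem it is also null among tuples of probability vectors. If $\iota=0$, regularity at $0$ extends to some interval $[0,t_0]$ by continuity. ∎

## 5. Proof of Theorem 2.2

In the proof of the upper bounds, all constants depend only on $M,T,B,\kappa$. Since $R_k\ge1/n$ and the error is at most one, we may assume that $n$ exceeds such a constant. In both versions $nh_0^3$ has the order of $\ell(h_0)$. Thus, with $\sigma_l^2=\ell(h_l)/(nh_l)$,

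$$\sigma_l\le Ch_l\quad\text{for all }l,\qquad h_l\le C\sigma_l\quad\text{if }h_l=h_0.\tag{8}$$

Put $\rho=n^{-1/3}\ln n$, so that $b\le T\rho$ and $\rho^4\le C/n$. Let

$$x_i=(y_i,\theta_i),\qquad\bar x_i=(\langle Y\rangle_i,\langle\theta\rangle_i),\qquad J_i=J(\langle Y\rangle_i,\langle\gamma\rangle_i),\qquad\zeta_i=z_i-\mathsf Ez_i.$$

We shall use the following observation. Let $I$ be an interval made of cells, and let $A_i$ be nonrandom linear functionals of norm at most $C$. Then

$$\frac b{|I|}\sum_{I_i\subset I}A_i\zeta_i=\sum_j(\varphi_j-\mathsf E\varphi_j),\qquad|\varphi_j|\le\frac Cn\Bigl(1+\frac{\mathbb 1\{\xi_j^*\in I\}}{|I|}\Bigr).\tag{9}$$

Since $\mathsf P(\xi_j^*\in I)\le2B|I|$, Lemma 3.1 applies to this sum with $a$ and $\sigma^2$ both equal to $C/(n|I|)$.

The next lemma shows that errors do not accumulate in the recursion (3). Up to a negligible remainder, the error in each cell is a nonrandom linear function of $\zeta_i$.

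**Lemma 5.1.** *The event $\Omega_n=\{\max_i|\zeta_i|\le\rho\}$ has probability at least $1-Cn^{-2}$. On this event,*

$$\max_{i\le N}|x_i-\bar x_i-J_i^+\zeta_i|\le C\rho^2.\tag{10}$$

*Moreover, $|J_i^+|\le C$.*

*Proof.* Apply (9) to one cell and one coordinate, and take $s=3\sqrt{2M}\,n^{1/3}$ in Lemma 3.1. The exponential moment is bounded. Hence this coordinate exceeds $\rho/\sqrt{2M}$ in absolute value with probability at most $Cn^{-3}$. A union bound gives the first claim.

The functions $Y$ and $\gamma$ vary by $O(b)$ on a cell. Therefore the least singular value of $J_i$ is at least $3\kappa/4$ for large $n$, and

$$\mathsf Ez_i=\langle\Psi(Y,\gamma)\rangle_i=\Psi(\langle Y\rangle_i,\langle\gamma\rangle_i)+O(b^2).\tag{11}$$

Work on $\Omega_n$ and put $D_i=\bar x_i-x_{i-1}$. Since $Y(0)=\mathbf 1$, the bound $\kappa_P(0)\ge\kappa$ gives $|\Gamma\eta|\ge\kappa|\eta|$ for $\eta\in L$. Also $\hat c_1=\Gamma\langle\gamma\rangle_1+O(\rho)$. Hence $\theta_0=\langle\theta\rangle_1+O(\rho)$, and there is a constant $C_0$ such that

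$$|D_1|\le C_0\rho,\qquad|\bar x_{i+1}-\bar x_i|+|J_i^+\zeta_i|\le C_0\rho\quad(i<N).$$

We prove by induction that $|D_i|\le(C_0+1)\rho$. Assume this for some $i$. Then $\tilde J_i=J(y_{i-1},g_i)$ differs from $J_i$ by $O(\rho)$. For large $n$ its least singular value is at least $\kappa/2$. So $\tilde J_i^+\tilde J_i$ is the identity and $\tilde J_i^+=J_i^++O(\rho)$. By (5) and (11),

$$z_i-\Psi(y_{i-1},g_i)=\tilde J_iD_i+\zeta_i+O(\rho^2).$$

Substitution in (3) gives $x_i=\bar x_i+J_i^+\zeta_i+O(\rho^2)$, with a constant independent of $i$. For large $n$ the remainder is at most $\rho$, and thus $|D_{i+1}|\le(C_0+1)\rho$. This completes the induction and proves (10). ∎

**Lemma 5.2.** *We have $\mathsf E\,\mathbb 1_{\Omega_n}\sup_{t\le T}\bigl|\int_0^t(\tilde\theta_k-\theta_k)\,ds\bigr|^2\le C/n$.*

*Proof.* Let $m=\lfloor t/b\rfloor$. By (10), the integral equals $b\sum_{i\le m}A_i\zeta_i+O(\rho^2)$ with bounded nonrandom functionals $A_i$. The incomplete last cell contributes $O(b\rho)$ and is included in the remainder.

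Put $\Delta=\hat p-\Gamma Y$. The first halves of the vectors $\zeta_i$ contribute at most $C\|\Delta\|_\infty$ to the sum. The second halves contribute

$$\sum_j\bigl(\varphi_j\mathbb 1\{\xi_j^*\le mb\}-\mathsf E\varphi_j\mathbb 1\{\xi_j^*\le mb\}\bigr),$$

where $\varphi_j$ does not depend on $m$ and $|\varphi_j|\le C/n$. Lemma 3.1 with $a=C/n$ and $\sigma^2=C/n$ applies to this sum and to each coordinate of $\Delta$. ∎

**The upper bounds.** In version (P), let $\|f\|_*=|f(t)|$ for a fixed $t$. In version (U), let $\|f\|_*=\|f\|_\infty$. For each $l$, this seminorm involves at most $e^{\ell(h_l)}$ blocks. Their lengths lie between $Th_l$ and $2Th_l$.

By (4), for $t$ in a block $I$ the error $V_l(t)-u_l^\top Y(t)$ is the sum of $u_l^\top\langle\tilde y-Y\rangle_I$ and

$$\begin{cases}\mu_l^{-1}u_l^\top\bigl(\Delta(t)-\langle\Delta\rangle_I\bigr),&\mu_l>h_0^2,\\ u_l^\top\bigl(\langle Y\rangle_I-Y(t)\bigr),&\mu_l\le h_0^2.\end{cases}\tag{12}$$

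By (10), on $\Omega_n$ the first summand is a sum of the form (9), up to $O(\rho^2)$.

If $\mu_l\le h_0^2$, then (12) is $O(h_0)$, which is $O(\sigma_l)$ by (8). If $\mu_l>h_0^2$, then $\mu_l=h_l^2$. The supremum over $I$ of the absolute value of (12) is then at most $2Z$, where $Z$ is the variable of Lemma 3.1 for

$$\varphi_j=\frac{u_l^\top w_j}{n\mu_l}\mathbb 1\{\xi_j^*\in I\}.$$

Since $\sum_j(u_l^\top w_j)^2=n\mu_l$, we have

$$|\varphi_j|\le\frac1{nh_l^2},\qquad\sum_j\mathsf E\varphi_j^2\le\frac{2B|I|}{n\mu_l}\le\frac C{nh_l}.$$

Thus all the random terms satisfy Lemma 3.1 with $a=C/(nh_l^2)$ and $\sigma^2=C/(nh_l)$. The requirement $a\sqrt{\ell(h_l)}\le A\sigma$ is the first inequality of (8). It follows that $\mathsf E\mathbb 1_{\Omega_n}\|V_l-u_l^\top Y\|_*^2\le C\sigma_l^2$, and therefore

$$\mathsf E\,\mathbb 1_{\Omega_n}\|\hat Y_k-Y_k\|_*^2\le C\sum_lu_{lk}^2\sigma_l^2=CR_k.\tag{13}$$

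Finally, $\overline F_k(t)=Y_k(t)\exp\int_0^t\gamma_k$, so

$$|\hat F_k(t)-F_k(t)|\le C\Bigl(|\hat Y_k(t)-Y_k(t)|+\Bigl|\int_0^t(\tilde\theta_k-\theta_k)\,ds\Bigr|\Bigr).$$

This follows from the mean value theorem if the sum in parentheses is at most one, and is trivial otherwise. The complement of $\Omega_n$ adds at most $Cn^{-2}$ to the risk. Now (13), Lemma 5.2 and $R_k\ge1/n$ give both upper bounds.

**The lower bounds.** Constants may now also depend on $\beta$ and, in version (P), on $t$. Let $Y,\lambda,\gamma$ correspond to $P_0$. Choose $l$ with $u_{lk}^2\sigma_l^2\ge R_k/M$. Consider the alternatives $P_0[v,0]$, where

$$v(s)=a\,(1-|s-s_0|/H)_+\,u_l,\qquad a=\varepsilon\sigma_l.$$

In version (P) use one alternative, with $s_0=t$ and $H=h_l\min(t,T-t)$. In version (U) use $m=\lceil2/h_l\rceil$ alternatives, with $H=T/(2m)$ and $s_0=H,3H,\dots,(2m-1)H$. In both cases $H$ has the order of $h_l$.

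By (6) and (8), the lifetime hazards change by at most $Ca/H\le C\varepsilon$. The function $\kappa_P$ changes by at most $a\le C\varepsilon$. So all the alternatives belong to $\mathcal P$ if $\varepsilon$ is a small constant.

Bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence. By (1), the divergence of an alternative from $P_0$ is at most

$$\sum_j\int_0^T\Bigl(\frac{(w_j^\top(\dot v+\gamma\circ v))^2}{w_j^\top(\lambda\circ Y)}+\frac{(w_j^\top(\gamma\circ v))^2}{w_j^\top(\gamma\circ Y)}\Bigr)ds,$$

with $0/0=0$. The first denominator is at least $\beta e^{-2BT}$. By the Cauchy–Schwarz inequality, the second fraction is at most $\sum_iw_j^i\gamma_iv_i^2/Y_i$. Hence

$$\mathrm{KL}\le Cn\int_0^T\bigl(\dot v^\top\Gamma\dot v+|\gamma|\,|v|^2\bigr)ds.\tag{14}$$

The right side is at most $Cna^2(\mu_l/H+H)\le C\varepsilon^2\ell(h_l)$. In version (U), $\ell(h_l)\le\ln m/\ln2$. So in both versions the divergence condition of Lemma 3.3 holds for a small constant $\varepsilon$.

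Under an alternative, $\overline F_k$ changes by $v_k/\overline G_k$. This change is at least $a|u_{lk}|$ in absolute value at $s_0$, and it vanishes at the other centres. Lemma 3.3 gives a risk of at least $ca^2u_{lk}^2\ge c\varepsilon^2R_k/M$. ∎

## 6. Proof of Theorem 2.3

Write $Q=Q_n$, $A_*=Q\operatorname{diag}(\alpha)Q^{-1}$ and $p=QY$. The processes

$$\hat p_d(t)=\frac1n\sum_jd_j\mathbb 1\{\xi_j^*>t\},\qquad\hat U(t)=\frac1n\sum_jd_j\mathbb 1\{\xi_j^*\le t,\ \delta_j=0\}$$

have expectations $p(t)$ and $U(t)=\int_0^t\gamma_*A_*p\,ds$. By Lemma 3.1, their uniform deviations from these are $O_{\mathsf P}(n^{-1/2})$. Put

$$S(t)=\int_0^tp\,dU^\top=\int_0^t\gamma_*\,p\,(A_*p)^\top ds.$$

We have $\hat S-S=\int(\hat p_d-p)\,d\hat U^\top+\int p\,d(\hat U-U)^\top$. The variations of $\hat U$ and $p$ are bounded. Integrating the second term by parts, we obtain

$$\|\hat S-S\|_\infty=O_{\mathsf P}(n^{-1/2}).\tag{15}$$

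**Lemma 6.1.** *The matrix $AS(t)$ is symmetric for all $t\in[0,T]$ if and only if $A$ is a multiple of $A_*$.*

*Proof.* Sufficiency is clear. Conversely, differentiation shows that $(Ap)(A_*p)^\top$ is symmetric almost everywhere, and hence everywhere by continuity. Since $A_*p(t)\ne0$, it follows that $Ap(t)=x(t)A_*p(t)$ with a continuous real function $x$. Its values are eigenvalues of $A_*^{-1}A$, so $x$ is constant. By (b), the vectors $p(t)$ span $\mathbb R^M$. Therefore $A=xA_*$. ∎

Consider the linear operator $\mathcal TA=AS-(AS)^\top$, with values in matrix-valued $L^2[0,T]$. It depends continuously on $Q$, and its kernel is the line $\mathbb RA_*$. By (c), $Q$ ranges over a compact set of invertible matrices. Thus

$$\|\mathcal TA\|\ge c\operatorname{dist}(A,\mathbb RA_*)$$

with $c>0$ independent of $n$. Comparing $\hat A$ with the admissible matrix $A_*/|A_*|$ and using (15), we get $\|\mathcal T\hat A\|=O_{\mathsf P}(n^{-1/2})$. The trace of $A_*/|A_*|$ is positive and bounded away from zero, which fixes the sign of $\hat A$. Consequently,

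$$Q^{-1}\hat AQ=\operatorname{diag}(\alpha)/|A_*|+O_{\mathsf P}(n^{-1/2}).$$

The diagonal entries on the right are uniformly separated. With probability tending to one, the eigenvalues of $\hat A$ are therefore real and simple. After scaling, its $k$th left eigenvector is within $O_{\mathsf P}(n^{-1/2})$ of the $k$th row $f_k^\top$ of $Q^{-1}$. Since $n^{-1}\sum_jd_j=Q\mathbf 1$, the weights $a_j^k=f_k^\top d_j$ have average one, as do the $\hat a_j^k$. Hence

$$\max_j|\hat a_j^k-a_j^k|=O_{\mathsf P}(n^{-1/2}),\qquad\frac1n\sum_ja_j^kw_j^m=\mathbb 1\{k=m\}.$$

The remaining step follows the proof of Lemma 4.2 of [1]. Put

$$\tilde Y_k(t)=\frac1n\sum_j\hat a_j^k\mathbb 1\{\xi_j^*\ge t\},\qquad\tilde N_k(t)=\frac1n\sum_j\hat a_j^k\delta_j\mathbb 1\{\xi_j^*\le t\}.$$

The $a_j^k$ are bounded. By Lemma 3.1, these processes are uniformly within $O_{\mathsf P}(n^{-1/2})$ of $Y_k$ and of $N_k(t)=\int_0^t\lambda_kY_k$. The variation of $\tilde N_k$ is $O_{\mathsf P}(1)$, and $1/Y_k$ is bounded and monotone. Integrating the last term by parts, we find that, uniformly on $[0,T]$,

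$$\int_0^t\frac{d\tilde N_k}{\tilde Y_k}-\int_0^t\lambda_k\,ds=\int_0^t\Bigl(\frac1{\tilde Y_k}-\frac1{Y_k}\Bigr)d\tilde N_k+\int_0^t\frac{d(\tilde N_k-N_k)}{Y_k}=O_{\mathsf P}(n^{-1/2}).$$

There are almost surely no ties in $[0,T]$. So the first integral has at most $n$ jumps, which are uniformly $O_{\mathsf P}(1/n)$. It therefore differs from $-\ln(1-\tilde F_k(t))$ by $O_{\mathsf P}(1/n)$, and the theorem follows. The same step with $1-\delta_j$ applies to $G_k$. ∎

## 7. Examples

**Example 7.1. Censored data can be more informative than complete data.** Let $M=2$ and $q=0$. Let the numbers $w_j^1$ have mean $\pi$ and variance $\varepsilon_n^2$. Suppose that, for some $a_0>0$,

$$a_0\le\pi\le1-a_0,\qquad|\gamma_1(t)-\gamma_2(t)|\ge a_0\ \text{ on }[0,T],\qquad\varepsilon_n^2\le a_0/4.$$

Put $\bar w=(\pi,1-\pi)^\top$. Since $\Gamma\mathbf 1=\bar w$, we have $|\Gamma x|\ge|\bar w^\top x|/\sqrt2$. The matrix with rows $\bar w$ and $\bar w\circ\gamma$ has determinant $\pi(1-\pi)(\gamma_2-\gamma_1)$. Hence $\kappa_P$ is bounded below in terms of $a_0$ and $B$ alone. For small $\kappa$, the class $\mathcal P$ contains all lifetime distributions with hazards bounded by $B$.

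Next, $\det\Gamma=\varepsilon_n^2$ and the larger eigenvalue lies in $[1/2,1]$. So the smaller eigenvalue $\mu_2$ lies in $[\varepsilon_n^2,2\varepsilon_n^2]$. Its eigenvector is orthogonal to $\bar w-\mu_2\mathbf 1$, and thus $|u_{2k}|\ge a_0/2$ for $k=1,2$. Theorem 2.2 gives the middle column of the table below.

For complete data, the second term in (14) is absent. Taking $H=\min(t,T-t)$ and $a^2=c\min(1,(n\varepsilon_n^2)^{-1})$ in the two-point argument gives the last column.

*Order of the minimax mean squared error for $F_k(t)$, $0<t<T$*

| Variation of the concentrations | Censored data (exact order) | Complete data (lower bound) |
|---|---|---|
| $\varepsilon_n\ge n^{-1/3}$ | $1/(n\varepsilon_n)$ | $1/(n\varepsilon_n^2)$ |
| $n^{-1/2}\le\varepsilon_n\le n^{-1/3}$ | $n^{-2/3}$ | $1/(n\varepsilon_n^2)$ |
| $0\le\varepsilon_n\le n^{-1/2}$ | $n^{-2/3}$ | $1$ |

**Example 7.2. No distribution needs to be known.** Let components 1 and 2 be the carriers and noncarriers of a gene in one unobserved stratum, and let components 3 and 4 be those in another. Suppose that censoring depends only on the stratum, so that $\gamma_1=\gamma_2$ and $\gamma_3=\gamma_4$ are unknown Lipschitz functions. Then $M=4$ and $q=2$.

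Let every subject have the same carrier probability $w_j^1+w_j^3=\pi\in(0,1)$. This forces $\det\Gamma=0$. If $r=3$, then $K$ is spanned by $z=(1-\pi,-\pi,1-\pi,-\pi)^\top$.

To check (2), let $v=xz$ and $\gamma\circ v+Y\circ\eta=x'z$. The first two coordinates give

$$(x\gamma_1-x')(1-\pi,-\pi)+\eta_1(Y_1,Y_2)=0.$$

The two vectors are linearly independent because $Y_1,Y_2>0$. Hence $x\gamma_1=x'$ and $\eta_1=0$. In the same way, $x\gamma_3=x'$ and $\eta_3=0$. Thus $P$ is regular whenever $\gamma_1(t)\ne\gamma_3(t)$, whatever the lifetime distributions are.

If the two censoring hazards do not meet on $[0,T]$, all four lifetime distributions and both censoring distributions are identified there. Corollary 2.1 applies if the three nonzero eigenvalues of $\Gamma_n$ stay away from zero.

## 8. Concluding remarks

The dependence of censoring on the component, admitted in [1] as a nuisance, can be used to separate the components. Under an additive censoring model it lowers the critical rank of the concentrations from $M$ to $(M+q)/2$. On uniformly regular classes, the minimax risk is governed by a regularized $\Gamma_n^{-1/2}$. Under the conditions of Theorem 2.3, the weights of the modified Kaplan–Meier estimator can be learned from the censored sample itself.

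All the results concern a fixed finite interval and assume that the censoring model is correct. We have not found the exact asymptotic constants, or the rates near isolated points where regularity fails, such as a crossing of the two censoring hazards in Example 7.1. Concentrations that are both unknown and degenerate are not covered.
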